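# Pairwise Agreement Decides What an Imperfect Detector Can Discover: The Second-Moment Bound Is Always Tight up to a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

An automatic detector does not reveal the ground-truth values of a construct $U$. It only confines them to a set $\mathcal U$ of candidate vectors, whose shape reflects the detector's biases. We determine, for every $\mathcal U$, how many participants are needed to establish that $U$ is correlated with another phenomenon $V$. (1) Under Gaussian noise, the answer is given by a convex quadratic program in the pairwise Pearson correlations of the candidates. Equivalently, the classical second-moment lower bound locates the detection threshold of *every* Gaussian signal detection problem within a factor of 2 in sample size. The constant 2 is optimal. (2) The same program governs the probability of reporting the wrong sign whenever the candidates are nonnegatively correlated. (3) The detection result extends to arbitrary distributions of detector error. Up to constants, it also gives the sample complexity of testing a known distribution against any class of alternatives with bounded density ratios.

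## 1 Introduction

Behavioral scientists often replace a questionnaire or a human coder with a trained classifier. Whitehill and Ramakrishnan (2019) studied what this does to an estimated correlation. They modelled the output of a detector of accuracy $q$ as a uniformly random point on a sphere $\mathcal T^n$. They showed that a true correlation $r$ shrinks to $qr$ on average, and they computed the probability of a *false correlation*, meaning an estimate with the wrong sign.

Their experiments showed that trained networks cluster on small parts of this sphere, and they left non-uniform errors for future work. Their analysis also concerns one statistic, the sample correlation. A scientist needs to know what the best possible analysis can achieve with the errors that her detector actually makes.

**Motivating example**: A scientist measures stress with a detector of accuracy $q$ and wants to know whether stress is related to test scores. Let $r$ be small. If she correlates the detector's output with the scores, she needs $nr^2$ of order $1/q^2$. If she can list $m$ ways in which the detector may be wrong, she can test each corrected vector, and $nr^2$ of order $\log m$ suffices. If the error lies in a known $k$-dimensional space, spanned for instance by head pose and lighting, a chi-squared test needs order $\sqrt k$.

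Each of these procedures suits one shape of error. What is the best one for a set with clusters at many scales, and how much data does it need?

This is the problem of minimax signal detection over an arbitrary set. Its standard lower bound, the second-moment method, has been matched by upper bounds one family at a time. We prove that it can always be matched.

**Contributions**:

1. For any two composite hypotheses about a Gaussian mean, the best second-moment lower bound is attained by a test that uses slightly more than twice the data (Proposition 1). The factor 2 and the error exponent are sharp (Proposition 2).
2. We obtain corresponding bounds on the probability of a false correlation (Proposition 3).
3. We treat arbitrary distributions of detector error (Propositions 4 and 5).
4. We remove the Gaussian assumption, requiring only bounded density ratios (Proposition 6).

## 2 Related Work

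Wang et al. (2020) and Angelopoulos et al. (2023) correct inferences based on predictions by using participants with ground-truth labels. We assume instead that what is known about the ground truth is expressed by a set or a distribution of candidates.

For *estimation*, minimax rates over general classes are described by metric entropy (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999). For *testing*, the general formula is the total variation distance between convex hulls (Kraft, 1955), which can rarely be evaluated. Usable answers rely on the second-moment method and on special structure. They are known for ellipsoids and $\ell_p$ bodies (Baraud, 2002; Ingster and Suslina, 2003), convex cones (Wei et al., 2019), and quadratically convex orthosymmetric sets (Neykov, 2023; see also Jia and Polyanskiy, 2025).

Addario-Berry et al. (2010) studied general combinatorial classes and matched the second-moment bound in several examples. Banks et al. (2018) found gaps of $\sqrt2$ in signal amplitude, which is 2 in sample size, in several planted models. Perry et al. (2020) closed such gaps by conditioning on the noise. Our results show that, once the prior is optimized, no Gaussian problem has a larger gap. We know of no earlier theorem of this kind for arbitrary sets. The closest general tightness result that we know, due to Polyanskiy and Wu (2019), concerns linear functionals over convex models.

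The tools we use are known. Our optimality conditions are those of an equilibrium measure in potential theory, and our quadratic program is a rescaled reciprocal of the maximum diversity of Leinster and Meckes (2016). Reverse hypercontractivity is due to Borell (1982) and was extended to general product spaces by Mossel et al. (2013). Liu et al. (2020) smoothed tests and applied this inequality to prove converse bounds in information theory. We apply that technique to the square of a least favorable likelihood ratio, and so obtain a test.

## 3 Modelling assumptions

**The study**: The ground-truth vector $\mathbf u\in\mathbb R^n$ has mean 0 and length 1. It belongs to a known nonempty set $\mathcal U$ of such vectors, on which the Pearson correlation is $\rho(\mathbf u,\mathbf u')=\langle\mathbf u,\mathbf u'\rangle$. If we know only that the normalized detector output $\widehat{\mathbf u}$ has accuracy $q$, then $\mathcal U$ is the sphere $\mathcal T^n=\{\mathbf u:\rho(\mathbf u,\widehat{\mathbf u})=q\}$. We place no restriction on $\mathcal U$.

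Until Section 6, the outcomes are
$$\mathbf v=\mu\mathbf 1+\sigma\sqrt s\,\mathbf u+\mathbf z,\qquad \mathbf z\sim N(0,I_n),$$
where $\sigma\in\{-1,0,1\}$ is the sign of the relationship. A correlation $r$ corresponds to $s=nr^2/(1-r^2)$, so $s$ is proportional to the number of participants. Centering removes $\mu$ and leaves a Gaussian vector in dimension $N=n-1$. Section 8.6 treats outcomes standardized to unit variance.

**Notation**: $\mathrm E_\theta$ denotes expectation under $N(\theta,I_N)$. Define
$$L_\theta(y)=e^{\langle\theta,y\rangle-\|\theta\|^2/2},\qquad L_\pi=\int L_\theta\,d\pi(\theta),\qquad (G_ag)(y)=\mathrm E\,g\big(ay+\sqrt{1-a^2}\,z\big),$$
where $z$ is standard normal. Direct calculation gives
$$L_\theta L_\eta=e^{\langle\theta,\eta\rangle}L_{\theta+\eta},\qquad \mathrm E_\eta L_\theta=e^{\langle\theta,\eta\rangle},\qquad G_aL_\theta=L_{a\theta}.\tag{1}$$

A test is a measurable function $\varphi$ with values in $[0,1]$. For nonempty $\Theta_0,\Theta_1\subset\mathbb R^N$, let
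$$\mathrm{Risk}(\Theta_0,\Theta_1)=\inf_\varphi\max\Big\{\sup_{\theta\in\Theta_0}\mathrm E_\theta\varphi,\ \sup_{\theta\in\Theta_1}\mathrm E_\theta(1-\varphi)\Big\}.$$
The smallest achievable error in detecting a correlation is $R(s)=\mathrm{Risk}(\{0\},\sqrt s\,\mathcal U)$. The smallest achievable probability of a false correlation is $F(s)=\mathrm{Risk}(-\sqrt s\,\mathcal U,\sqrt s\,\mathcal U)$. For two-sided detection, replace $\mathcal U$ by $\mathcal U\cup-\mathcal U$ in $R$.

**Agreement**: Define
$$A(s)=\inf\ \sum_{i,j}\pi_i\pi_j\,e^{s\rho(\mathbf u_i,\mathbf u_j)},\tag{2}$$
where the infimum is over finite lists of candidates in $\mathcal U$ and probability weights $\pi$. The more of the sphere the candidates cover, the smaller $A$ is. More generally, define
$$J(\Theta_0,\Theta_1)=\inf_{\pi,\nu}\mathrm E_0\big[L_\pi^2/L_\nu\big],$$
over finitely supported probability measures $\pi$ on $\Theta_1$ and $\nu$ on $\Theta_0$. This is one plus the smallest $\chi^2$-divergence between mixtures. By (1), $A(s)=J(\{0\},\sqrt s\,\mathcal U)$.

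**Borell's inequality** (Borell, 1982): For measurable $g>0$, write $\|g\|_p=(\mathrm E_0g^p)^{1/p}$ and $\|g\|_0=\exp\mathrm E_0\log g$. If $p_2<p_1<1$, $a\ge0$ and $a^2\le(1-p_1)/(1-p_2)$, then
$$\|G_ag\|_{p_2}\ge\|g\|_{p_1}.\tag{3}$$

## 4 Smallest detectable correlation for an arbitrary set $\mathcal U$

**Proposition 1.** *Let $\Theta_0,\Theta_1\subset\mathbb R^N$ be arbitrary nonempty sets, let $J=J(\Theta_0,\Theta_1)$, and let $\lambda>2$. Then*
$$\mathrm{Risk}(\Theta_0,\Theta_1)\ge\frac1{4J},\qquad \mathrm{Risk}\big(\sqrt\lambda\,\Theta_0,\sqrt\lambda\,\Theta_1\big)\le J^{-(1-2/\lambda)}.$$
*In particular, for every $\mathcal U$ and every $s>0$,*
$$R(s)\ge\frac1{4A(s)},\qquad R(\lambda s)\le A(s)^{-(1-2/\lambda)}.$$

The lower bound is classical. The difficulty in the upper bound is that a large second moment may come from rare events, which are useless for testing. The following lemma turns a large mean into a large typical value.

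**Lemma 1.** *Let $f>0$ be measurable, $M\ge1$ and $\lambda>2$. Put $a=\lambda^{-1/2}$, $c=1-2/\lambda$ and $S=G_a(f^2)$. Let $\varphi$ be the indicator of $\{S\ge M^{1+c}\}$.*

*(i) If $\mathrm E_\theta f^2\le M$, then $\mathrm E_{\sqrt\lambda\theta}\,\varphi\le M^{-c}$.*

*(ii) If $\mathrm E_\theta f\ge M$, then $\mathrm E_{\sqrt\lambda\theta}(1-\varphi)\le M^{-c}$.*

*Proof.* Let $g=f(\theta+\cdot)$. Since $a\sqrt\lambda=1$,
$$S(\sqrt\lambda\,\theta+z)=(G_ag^2)(z).$$
Thus the single statistic $S$ is a Gaussian smoothing around every $\theta$ at once. Taking expectations gives $\mathrm E_{\sqrt\lambda\theta}S=\mathrm E_\theta f^2$, and Markov's inequality proves (i).

For (ii), put $b=\lambda/2-1>0$ and apply (3) to $g^2$ with $p_1=1/2$ and $p_2=-b$. This is allowed because $(1-p_1)/(1-p_2)=1/\lambda=a^2$. Since $\|g^2\|_{1/2}=(\mathrm E_\theta f)^2\ge M^2$, we obtain
$$\mathrm E_{\sqrt\lambda\theta}\,S^{-b}\le M^{-2b}.$$
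By Markov's inequality, the event $S<M^{1+c}$ has probability at most $M^{b(1+c)-2b}$. This equals $M^{-c}$, because $b(1-c)=c$. ∎

*Proof of Proposition 1.* For the lower bound, let $\varphi$ have both errors at most $\varepsilon\le1/2$. For all $\pi$ and $\nu$, Cauchy–Schwarz gives
$$\tfrac14\le(\mathrm E_0[\varphi L_\pi])^2\le\mathrm E_0[L_\pi^2/L_\nu]\;\mathrm E_0[\varphi^2L_\nu]\le\varepsilon\,\mathrm E_0[L_\pi^2/L_\nu].$$
Hence $\varepsilon\ge1/(4J)$.

For the upper bound, first take nonempty finite subsets $D_0\subset\Theta_0$ and $D_1\subset\Theta_1$. There is a constant $C$ such that every mixture likelihood ratio on these sets lies between $e^{-C(1+\|y\|)}$ and $e^{C(1+\|y\|)}$. So $\mathrm E_0[L_\pi^2/L_\nu]$ is continuous in $(\pi,\nu)$ and may be differentiated under the expectation.

Let $(\pi,\nu)$ be a minimizer, let $M\ge J$ be the minimum, and set $f=L_\pi/L_\nu$. Moving $\pi$ toward a point mass at $\theta\in D_1$ gives the directional derivative $2(\mathrm E_\theta f-M)$. Moving $\nu$ toward a point mass at $\theta\in D_0$ gives $M-\mathrm E_\theta f^2$. Both are nonnegative, so
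$$\mathrm E_\theta f\ge M\quad(\theta\in D_1),\qquad \mathrm E_\theta f^2\le M\quad(\theta\in D_0).\tag{4}$$
Lemma 1 now gives a test whose errors on $\sqrt\lambda D_0$ and $\sqrt\lambda D_1$ are at most $M^{-c}\le J^{-c}$.

Finally, the tests form a weak-$*$ compact subset of $L^\infty(N(0,I_N))$. The requirement that the error at one parameter be at most $J^{-c}$ defines a weak-$*$ closed subset. Any finitely many of these subsets intersect, so they all have a common point. ∎

Nothing depends on the dimension. Since only finite subsets are used, the proof also applies to Gaussian white noise.

**The threshold**: Along any sequence of problems, and for every fixed $\lambda>2$,
$$R(s)\to0\ \Longrightarrow\ A(s)\to\infty\ \Longrightarrow\ R(\lambda s)\to0.$$
There is also a statement at each fixed error level. Jensen's inequality gives $A(ts)\ge A(s)^t$ for $t\ge1$. Define
$$s^*(\delta)=\inf\{s:A(s)\ge1/\delta\},\qquad 0<\delta\le1/16.$$
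If $R(s)\le\delta$, then $A(s)\ge1/(4\delta)\ge\delta^{-1/2}$, so $s\ge s^*(\delta)/2$. If $s>8s^*(\delta)$, then $A(s/4)\ge\delta^{-2}$, and $\lambda=4$ gives $R(s)\le\delta$. Thus $s^*(\delta)$ is the required value of $s$ up to universal constants.

**The test**: For $m$ candidates, (2) is a convex quadratic program in $m$ variables. Let $\pi$ solve it and put $\theta_i=\sqrt s\,\mathbf u_i$. By (1), the test statistic is
$$S(\mathbf v)=\sum_{i,j}\pi_i\pi_j\,e^{s\rho(\mathbf u_i,\mathbf u_j)}\,L_{(\theta_i+\theta_j)/\sqrt\lambda}(\mathbf v).$$
It averages the evidence from all two-member ensembles and gives more weight to pairs that agree.

**Example**: The matrix $(e^{s\rho(\mathbf u_i,\mathbf u_j)})$ is positive semidefinite. If its row sums are equal, uniform weights are therefore optimal, and $A(s)=m^{-1}\sum_je^{s\rho(\mathbf u_1,\mathbf u_j)}$. This covers every finite class with a transitive symmetry group, such as the copies of any fixed graph planted in a complete graph with Gaussian edge weights. For $m$ orthonormal candidates, $A(s)=1+(e^s-1)/m$. This last case shows that Proposition 1 is sharp.

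**Proposition 2.** *Let $\mathcal U$ consist of $m$ orthonormal vectors, and let $m\to\infty$.*

*(1) If $0<\lambda<2$ and $s=x\log m$ with $1<x<2/\lambda$, then $A(s)\to\infty$ but $R(\lambda s)\to1/2$.*

*(2) If $2<\lambda<4$ and $s=\frac{2}{4-\lambda}\log m$, then $R(\lambda s)=A(s)^{-(1-2/\lambda)+o(1)}$.*

All remaining proofs are in the appendix.

## 5 Probability of false correlations

Proposition 1 with $\Theta_0=-\Theta_1$ bounds $F$ from both sides for every $\mathcal U$. In two natural cases the answer is explicit.

**Proposition 3.** *(1) For every $\mathcal U$, we have $F(s/2)\ge1/(4A(s)^2)$.*

*(2) If $\rho(\mathbf u,\mathbf u')\ge0$ for all candidates, then $F(\lambda s)\le A(s)^{-(1-2/\lambda)}$ for every $\lambda>2$.*

*(3) If $q>0$ and $\mathcal U\subset\mathcal T^n$ contains a mirrored pair $q\widehat{\mathbf u}\pm\sqrt{1-q^2}\,\mathbf e$, then $F(s)=\Phi(-q\sqrt s)$, where $\Phi$ is the normal distribution function.*

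In case (2), finding the sign costs only a constant factor more than detecting the correlation. In case (3), no procedure improves on the sign of $\rho(\widehat{\mathbf u},\mathbf v)$.

### 5.1 Marginalizing over a non-uniform error distribution

Suppose now that the signal $\theta=\sqrt s\,\mathbf u$ is drawn from a known law $\Pi$. Rare values of $\theta$ can inflate the second moment. It is enough to reweight them, and conditioning on the noise can gain at most the factor 2.

**Proposition 4.** *Let $\Pi$ be a probability measure with bounded support in $\mathbb R^N$. For $0<\kappa<1$, let $A_\kappa$ be the minimum of $\iint e^{\langle\theta,\theta'\rangle}d\pi\,d\pi$ over probability measures $\pi\le\Pi/\kappa$.*

*(1) Every test with false alarm probability $\alpha$ and $\Pi$-average miss probability $\beta$ satisfies $\beta/\kappa+\sqrt{\alpha A_\kappa}\ge1$.*

*(2) For the signal $\sqrt\lambda\,\theta$ with $\lambda>2$, some test has $\alpha\le A_\kappa^{-(1-2/\lambda)}$ and $\beta\le\kappa+A_\kappa^{-(1-2/\lambda)}$.*

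Along a sequence of problems, vanishing errors therefore require $A_\kappa\to\infty$ for every $\kappa$. This condition is sufficient with $\lambda$ times the data.

The next result concerns studies with infinitely many participants.

**Proposition 5.** *Let $\theta$ have law $\Pi$ on $\mathbb R^{\mathbb N}$, and let $z$ be an independent standard normal sequence. Say that condition $\mathrm C(t)$ holds if, for every $0<\kappa<1$, some probability measure $\pi\le\Pi/\kappa$ satisfies*
$$\sup_N\iint\exp\Big(t\sum_{i\le N}\theta_i\theta_i'\Big)d\pi\,d\pi<\infty.$$
*If $\mathrm C(1)$ holds, the law of $\theta+z$ is absolutely continuous with respect to that of $z$. Conversely, absolute continuity implies $\mathrm C(t)$ for every $0<t<1/2$.*

The first implication is the classical $L^2$ criterion of Gaussian multiplicative chaos (Kahane, 1985). In the converse direction, Shamov (2016) obtained polynomial moments of the overlap after a change of measure. Proposition 5 gives exponential moments.

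### 5.2 Case Studies

If $\mathcal U\subset\mathcal T^n$, Jensen's inequality gives
$$A(s)\ge\inf_\pi\exp\Big(s\Big\|\sum_i\pi_i\mathbf u_i\Big\|^2\Big)\ge e^{q^2s}.$$
This first-order bound corresponds to the attenuation from $r$ to $qr$. The following cases show what it misses. Write $\ell=\log(1/\delta)$, and let $\asymp$ denote equality up to universal constants.

**Finitely many failure modes**: Let $\mathbf u_i=q\widehat{\mathbf u}+\sqrt{1-q^2}\,\mathbf e_i$, with $m$ orthonormal errors orthogonal to $\widehat{\mathbf u}$. Then $A(s)=(1-1/m)e^{q^2s}+e^s/m$, so
$$s^*(\delta)\asymp\min\{\ell/q^2,\ \ell+\log m\}.$$
By Proposition 3, this is also the cost of finding the sign.

**A sphere of errors**: Let $\mathbf e$ range over the unit sphere of a $k$-dimensional space orthogonal to $\widehat{\mathbf u}$. The case $k=n-2$ is $\mathcal T^n$. By symmetry and convexity, $A(s)=e^{q^2s}\,\mathrm E\,e^{(1-q^2)sW}$, where $W$ is one coordinate of a uniform point on that sphere. The standard estimate $\log\mathrm E\,e^{tW}\asymp\min\{t^2/k,t\}$ gives
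$$s^*(\delta)\asymp\min\{\ell/q^2,\ \ell+\sqrt{k\ell}\}.$$
Here Proposition 3(3) applies. When $\sqrt k\ll s\ll1/q^2$, a relationship can be detected with near certainty, yet every procedure gets its sign wrong with probability close to $1/2$.

## 6 Non-Gaussian outcomes and randomly sampled participants

For a general null distribution $Q$, write each alternative density with respect to $Q$ as $1+\theta$, and take inner products in $L^2(Q)$. Risk is defined as before.

**Proposition 6.** *Let $B\ge1$.*

*(1) Let the null be $Q_1\otimes\dots\otimes Q_n$. Let the alternatives be any nonempty family of product distributions with coordinate densities $1+\theta_i\le B$. Define*
$$A^\circ(a)=\inf_\pi\sum_{\theta,\theta'}\pi(\theta)\pi(\theta')\prod_{i=1}^n\big(1+a^2\langle\theta_i,\theta_i'\rangle\big),$$
*over finitely supported priors $\pi$. Then*
$$\frac1{4A^\circ(1)}\le\mathrm{Risk}\le A^\circ\Big(\frac1{4\sqrt B}\Big)^{-1/2}.$$

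*(2) Let $R_n$ be the risk of testing $Q$, from $n$ i.i.d. observations, against any nonempty family of densities $1+\theta\le B$. Define $A(s)=\inf_\pi\sum\pi(\theta)\pi(\theta')e^{s\langle\theta,\theta'\rangle}$. Then*
$$\frac1{4A(n)}\le R_n\le2\,A\Big(\frac n{32B}\Big)^{-1/2}.$$
*Consequently, for $\delta\le1/16$, the smallest $n$ with $R_n\le\delta$ lies between $s^*(\delta)/2$ and $96B\,s^*(\delta)+1$.*

For example, let $X$ be a participant's recording, with known distribution, and let $U=u(X)$ be standardized. Let $V\in\{\pm1\}$ satisfy $\mathrm E[V\mid X]=r\,u(X)$, where $|ru|\le1$. Then $\theta(x,v)=r\,u(x)v$, $B=2$ and $\langle\theta,\theta'\rangle=r^2\rho(u,u')$. So the program (2), evaluated at $s=nr^2$, governs binary outcomes as well.

More generally, every such goodness-of-fit problem has the same sample complexity, up to a factor $O(B)$, as the Gaussian white noise problem with signals $\theta$. No smoothness is required. In contrast, equivalence of the full experiments does require smoothness (Nussbaum, 1996; Brown and Zhang, 1998).

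## 7 Conclusions

We asked how much data is needed to establish a correlation when a construct is measured by an imperfect detector. We showed that: (1) For every set of candidate ground truths, their pairwise agreement determines the detection threshold within a factor of 2, and this factor is optimal. (2) For nonnegatively correlated candidates, it also determines the cost of avoiding a false correlation. (3) The same principle holds for arbitrary error distributions and for non-Gaussian data with bounded density ratios.

For a scientist with an ensemble of candidate measurements, (2) is a measure of coverage that translates directly into a required sample size.

**Limitation and future work**: The set $\mathcal U$ must contain the truth, and retraining a network several times does not guarantee this. Our test can be computed in time polynomial in the number of candidates, which may be exponential in $n$. For two composite hypotheses, $J$ has no pairwise formula that we know of. Unbounded density ratios and unknown null distributions are not covered by Proposition 6.

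## 8 Appendix

### 8.1 Proof of Proposition 2

Put $t=\lambda s$ and $L=m^{-1}\sum_ie^{\sqrt t\,y_i-t/2}$, where the $y_i$ are the coordinates along the candidates. The Neyman–Pearson lemma gives $2R(t)\ge\mathrm E_0\min(1,L)$.

For part 1, $A(s)\to\infty$ because $x>1$. Choose $p\in(1,2]$ with $p\lambda x<2$. Independent centered variables satisfy $\mathrm E|\sum X_i|^p\le2\sum\mathrm E|X_i|^p$ (von Bahr and Esseen, 1965). Hence
$$\mathrm E_0|L-1|^p\le4m^{1-p}e^{p(p-1)t/2}=4m^{(p-1)(p\lambda x/2-1)}\to0.$$
So $R(t)\to1/2$.

For part 2, $L\ge1$ whenever some $y_i$ exceeds $h=(\log m+t/2)/\sqrt t$. Substitution gives $h^2/2=\frac4{\lambda(4-\lambda)}\log m$. The Gaussian tail estimate then yields
$$2R(t)\ge\Pr\nolimits_0\big[\max_iy_i\ge h\big]=m^{-\frac{(\lambda-2)^2}{\lambda(4-\lambda)}+o(1)}.$$
Since $A(s)=m^{(\lambda-2)/(4-\lambda)+o(1)}$, this matches the upper bound of Proposition 1. ∎

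### 8.2 Proof of Proposition 3

For part 1, fix a finitely supported $\pi$ on $\sqrt s\,\mathcal U$ and put $M=\mathrm E_0L_\pi^2$. Hölder's inequality gives
$$1=\mathrm E_0L_\pi\le(\mathrm E_0L_\pi^{1/2})^{2/3}M^{1/3},$$
so $\|L_\pi\|_{1/2}\ge1/M$. By (1), the likelihood ratio of the same mixture at strength $s/2$ is $g=G_{1/\sqrt2}L_\pi$. Inequality (3) with $p_1=1/2$ and $p_2=0$ gives $\|g\|_0\ge1/M$.

The mixture with the opposite sign has likelihood ratio $g(-y)$. By Jensen's inequality, the Hellinger affinity of the two mixtures satisfies
$$\mathrm E_0\sqrt{g(y)g(-y)}\ge\|g\|_0\ge1/M.$$
The two errors of any test sum to at least half the squared affinity. Thus $F(s/2)\ge1/(4M^2)$, and we let $M$ tend to $A(s)$.

For part 2, take a finite subset of $\sqrt s\,\mathcal U$. Let $\pi$ minimize (2) on it, with value $M\ge A(s)$, and put $f=L_\pi$. For each $\theta$ in the subset, (4) gives $\mathrm E_\theta f\ge M$. By (1) and nonnegativity of the inner products,
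$$\mathrm E_{-\theta}f^2=\sum_{i,j}\pi_i\pi_j\,e^{\langle\theta_i,\theta_j\rangle-\langle\theta,\theta_i+\theta_j\rangle}\le M.$$
Apply Lemma 1, followed by the compactness argument of Proposition 1.

For part 3, $\langle\mathbf v,\widehat{\mathbf u}\rangle$ has law $N(\pm q\sqrt s,1)$, so its sign errs with probability $\Phi(-q\sqrt s)$. If $\mathbf u_\pm$ is the mirrored pair, the means $\sqrt s\,\mathbf u_+$ and $-\sqrt s\,\mathbf u_-$ are at distance $2q\sqrt s$. No test separates these two with both errors below $\Phi(-q\sqrt s)$. ∎

### 8.3 Proof of Proposition 4

The feasible measures form a convex, weakly compact set, and the objective is continuous. Let $\pi$ be a minimizer and put $f=L_\pi$, so that $\mathrm E_0f^2=A_\kappa$.

For part 1, the miss probability under $\pi$ is at most $\beta/\kappa$. The power under $\pi$ is at most $\sqrt{\alpha A_\kappa}$ by Cauchy–Schwarz. These two probabilities sum to 1.

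For part 2, differentiating toward any feasible $\pi'$ gives $\int\mathrm E_\theta f\,d\pi'(\theta)\ge A_\kappa$. Let $D=\{\theta:\mathrm E_\theta f<A_\kappa\}$. If $\Pi(D)\ge\kappa$, then $\Pi(\cdot\mid D)$ would be feasible and would violate this inequality. So $\Pi(D)<\kappa$. Lemma 1 with $M=A_\kappa$ bounds the false alarm probability, and the miss probability for every $\theta\notin D$, by $A_\kappa^{-(1-2/\lambda)}$. ∎

### 8.4 Proof of Proposition 5

Under $\mathrm C(1)$, the likelihood ratios of the first $N$ coordinates under $\pi$ form an $L^2$-bounded martingale. The $\pi$-mixture is therefore absolutely continuous. Since $\Pi\ge\kappa\pi$, the singular part of the $\Pi$-mixture has mass at most $1-\kappa$. Let $\kappa\to1$.

Conversely, assume absolute continuity and fix $t\in(0,1/2)$ and $\kappa\in(0,1)$. Choose a product $K$ of compact intervals with $\Pi(K)\ge\sqrt\kappa$, and put $\Pi'=\Pi(\cdot\mid K)$. The $\Pi'$-mixture is also absolutely continuous. The probability measures $\pi\le\Pi'/\sqrt\kappa$ form a weakly compact set $\mathcal C$, and each satisfies $\pi\le\Pi/\kappa$.

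Let $e_N(\pi)$ be the double integral in the statement. It is continuous on $\mathcal C$. It is nondecreasing in $N$, being the second moment of a martingale. Moreover, $\min_{\mathcal C}e_N$ is the quantity $A_{\sqrt\kappa}$ for the law of $\sqrt t\,(\theta_1,\dots,\theta_N)$ under $\Pi'$.

Suppose these minima tend to infinity. Proposition 4(2) with $\lambda=1/t$ then gives events whose probability tends to 0 under $z$ and is at least $1-\sqrt\kappa-o(1)$ under the $\Pi'$-mixture. This contradicts absolute continuity.

So the minima are bounded by some $C$. The sets $\{\pi\in\mathcal C:e_N(\pi)\le C\}$ are nonempty, compact and nested. Any measure in their intersection establishes $\mathrm C(t)$. ∎

### 8.5 Proof of Proposition 6

Put $a=1/(4\sqrt B)\le1/4$, and write $Pf$ for $\int f\,dP$. On one coordinate, define
$$Hf=af+(1-a)Qf,\qquad P^a=aP+(1-a)Q.$$
On a product space, apply these operations in every coordinate. The following inequality takes the place of (3).

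**Lemma 2.** *Let $P$ be a product distribution with $dP_i/dQ_i\le B$. Let $f>0$ be bounded and bounded away from 0. Then*
$$P\big[1/H(f^2)\big]\le(P^af)^{-2}.$$

*Proof.* First take one coordinate. Scale $f$ so that $Qf^2=1$. Put $g=f-1$ and $w=Qg^2$, so that $Qg=-w/2$. Since $g\ge-1$,
$$H(f^2)=1+2ag+ag^2\ge1+2ag\ge\tfrac12.$$
For $x\ge-1/2$ we have $1/(1+x)\le1-x+2x^2$. Using also $Pg^2\le Bw$,
$$P[1/H(f^2)]\le1-2aPg+8a^2Bw\le\exp(-2aPg+w/2).$$
On the other hand,
$$(P^af)^2=\big(1+aPg-(1-a)w/2\big)^2\le\exp\big(2aPg-(1-a)w\big).$$
The product of these bounds is at most 1, because $1-a\ge1/2$.

Now use induction on the number of coordinates. Let primes refer to all coordinates except the first. For positive $\psi$, Cauchy–Schwarz gives
$$\Lambda(\psi):=\frac1{P'[1/\psi]}=\inf\{P'[\omega^2\psi]:P'\omega=1\}.$$
Since $\Lambda$ is an infimum of linear functionals and $H_1$ is an averaging operator, $\Lambda(H_1\psi)\ge H_1\Lambda(\psi)$.

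Let $h(z_1)=(P')^af(z_1,\cdot)$. The induction hypothesis says that $\Lambda(H'f^2)\ge h^2$. Therefore
$$P[1/H(f^2)]=P_1\big[1/\Lambda(H_1H'f^2)\big]\le P_1\big[1/H_1(h^2)\big]\le(P_1^ah)^{-2}=(P^af)^{-2}.\qquad∎$$

*Part 1.* The lower bound is the Cauchy–Schwarz argument of Proposition 1.

For the upper bound, take finitely many alternatives. The density of $P^a$ is $\prod_i(1+a\theta_i)$, which is bounded and at least $(1-a)^n$. Let $f$ be the mixture of these densities that minimizes $Qf^2$, and let $M\ge A^\circ(a)$ be the minimum. As in (4), $P^af\ge M$ for each of the chosen alternatives.

Put $S=H(f^2)$. Then $QS=M$, and Lemma 2 gives $P[1/S]\le M^{-2}$. By Markov's inequality, the test that rejects when $S\ge M^{3/2}$ has both errors at most $M^{-1/2}$. Weak-$*$ compactness in $L^\infty(Q)$ extends the bound to the whole family.

*Part 2.* Since $0\le1+\langle\theta,\theta'\rangle\le e^{\langle\theta,\theta'\rangle}$, we have $A^\circ(1)\le A(n)$. This gives the lower bound.

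For the upper bound, create $T\ge n$ slots. Independently fill each slot with an observation with probability $n/(2T)$, and otherwise leave it blank. The density ratio of a slot is $1+\theta$ when it is filled and 1 when it is blank. Part 1 applies to the slots, with kernel
$$\Big(1+\frac{n\langle\theta,\theta'\rangle}{32BT}\Big)^T.$$
As $T\to\infty$, this converges to $\exp\big(n\langle\theta,\theta'\rangle/(32B)\big)$. The convergence is uniform because $\|\theta\|^2\le B$.

We can simulate the slots from $n$ observations unless more than $n$ are filled. By the Chernoff bound, that has probability at most $e^{-n/6}$. Hence
$$R_n\le A\big(n/(32B)\big)^{-1/2}+e^{-n/6}.$$
The second term is at most the first, since $A(n/(32B))\le e^{n/32}$.

Finally, $R_n\le\delta$ forces $n\ge s^*(\delta)/2$, as in Section 4. If $n>96B\,s^*(\delta)$, then $A(n/(32B))\ge\delta^{-3}$, so $R_n\le2\delta^{3/2}\le\delta$. ∎

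### 8.6 Standardized outcomes

Suppose instead that the centered outcome is $\mathbf v=r\sqrt N\,\mathbf u+\sqrt{1-r^2}\,z$, and that we test $r=0$. Then
$$a\mathbf v+\sqrt{1-a^2}\,z'=ar\sqrt N\,\mathbf u+\sqrt{1-a^2r^2}\,\Big(\tilde az+\sqrt{1-\tilde a^2}\,z'\Big),\qquad\tilde a=a\sqrt{\frac{1-r^2}{1-a^2r^2}}\le a.$$
So smoothing replaces $r$ by $ar$ and preserves the null. The proof of Lemma 1 applies with $\tilde a$ in (3).

A Gaussian integral shows that the optimized second moment is now
$$\widetilde A(r)=(1-r^4)^{-N/2}\,e^{-Nr^4/(1-r^4)}\,A\Big(\frac{Nr^2}{1-r^4}\Big),$$
with $A$ as in (2). As in Proposition 1, the risk at correlation $r$ is at least $1/(4\widetilde A(r))$. For $\lambda>2$, the risk at correlation $\sqrt\lambda\,r<1$ is at most $\widetilde A(r)^{-(1-2/\lambda)}$.

## References

- Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. On combinatorial testing problems. *Ann. Statist.*, 2010.
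- Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M., and Zrnic, T. Prediction-powered inference. *Science*, 2023.
- Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.
- Baraud, Y. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.
- Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- Borell, C. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- Brown, L. and Zhang, C.-H. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 1998.
- Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- Jia, Z. and Polyanskiy, Y. Gaussian sequence model: sample complexities of testing, estimation and LFHT. Preprint, 2025.
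- Kahane, J.-P. Sur le chaos multiplicatif. *Ann. Sci. Math. Québec*, 1985.
- Kraft, C. Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.*, 1955.
- Le Cam, L. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
- Leinster, T. and Meckes, M. Maximizing diversity in biology and beyond. *Entropy*, 2016.
- Liu, J., van Handel, R., and Verdú, S. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2020.
- Mossel, E., Oleszkiewicz, K., and Sen, A. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013.
- Neykov, M. Signal detection with quadratically convex orthosymmetric constraints. Preprint, 2023.
- Nussbaum, M. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 1996.
- Perry, A., Wein, A., and Bandeira, A. Statistical limits of spiked tensor models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.
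- Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation. Preprint, 2019.
- Shamov, A. On Gaussian multiplicative chaos. *J. Funct. Anal.*, 2016.
- von Bahr, B. and Esseen, C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- Wang, S., McCormick, T., and Leek, J. Methods for correcting inference based on outcomes predicted by machine learning. *PNAS*, 2020.
- Wei, Y., Wainwright, M., and Guntuboyina, A. The geometry of hypothesis testing over convex cones. *Ann. Statist.*, 2019.
- Whitehill, J. and Ramakrishnan, A. Automatic classifiers as scientific instruments: one step further away from ground-truth. *ICML*, 2019.
- Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
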